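# Minimax Regret of Policy Iteration under Weighted $L^p$ Value Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

POLITEX (Abbasi-Yadkori et al., 2019a) has regret $2\varepsilon_0T+\tilde O(T^{3/4})$ in uniformly mixing average-cost MDPs, provided that $\tau$ steps of a policy yield a value estimate with weighted $L^1$ error $\varepsilon_0+\tilde O(\tau^{-1/2})$. We determine the best regret achievable under assumptions of this kind. Suppose that the weighted $L^p$ error is $\varepsilon_0+C\tau^{-\alpha}$, with $p\in[1,2]$ and $\alpha\in(0,1/2]$. For $\varepsilon_0\le1$, $A$ actions, mixing parameter $H$ and large $T$, the minimax regret is
$$\varepsilon_0T+H^{1-q}C^q(\log A)^{\alpha q}\,T^{1-\alpha q},\qquad q=\min\Big\{1,\frac{p}{1+p\alpha}\Big\},$$
up to constants, logarithmic factors in the second term, and an additive $\tilde O(\sqrt{H^3T\log A})$. For $\alpha=1/2$ the rate is $T^{2/(p+2)}$. This is $T^{2/3}$ under the assumption of POLITEX and $\sqrt T$ for mean-square errors. The upper bound holds with high probability and involves no distribution mismatch coefficient. The lower bound applies to every learner, even with two actions and constant mixing time.

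## 1. Introduction

We consider continuing reinforcement learning (RL) problems in which the learner is handed a method for estimating value functions, and knows only how fast its error decays. The main theorem of Abbasi-Yadkori et al. (2019a, Theorem 4.5 and Corollary 4.6) shows that very little accuracy is needed for learning. The estimates have to be correct only on average over the states visited by an unknown reference policy. They may be biased there and meaningless elsewhere. The resulting regret is of order $T^{3/4}$, and the faster rates obtained since then rest on stronger assumptions. This leaves a basic question: *How small can the regret be when a weighted error bound is all we know about the value estimates?*

We answer with matching upper and lower bounds. The upper bound is attained by a multilevel version of POLITEX, which evaluates most policies briefly and a few random ones for a long time. The differences between estimates of successive accuracies are clipped and passed to the expert algorithms. An outer loop monitors the observed costs, which gives a high-probability bound without knowledge of $\varepsilon_0$.

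The lower bound shows that the choice of norm changes the exponent of $T$. An estimator with small $L^1$ error can conceal a large advantage on a small set of states. We construct an MDP in which correcting the policy on that set only moves the advantage to another set, so the learner needs a long sequence of accurate evaluations before it gains anything.

### 1.1. Related work

**Reduction to expert prediction:** Running one expert algorithm per state is due to Even-Dar et al. (2009), and our work builds directly on POLITEX. Hao et al. (2021) obtain regret $\tilde O(T^{2/3}+\varepsilon_0T)$. They assume an $\ell_\infty$ error bound in addition to weighted $L^2$ bounds, and their regret depends on a distribution mismatch coefficient. From their weighted bounds alone we get $\tilde O(\sqrt T)+O(\varepsilon_0T)$, without that coefficient.

Wei et al. (2021) prove $\tilde O(\sqrt T)$ expected regret for linear action values with uniformly excited features. Lazić et al. (2021) prove this rate with high probability when the error of the *running average* of the estimates decays, and verify that condition in the linear case. Our assumption does not require errors in different phases to cancel. We borrow their use of slowly changing policies to control the noise in the costs. Abbasi-Yadkori et al. (2019b) study a different protocol, in which a separate policy gathers exploratory data.

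**Policy mirror descent:** Our potential function is the one used by Agarwal et al. (2021), who also measure errors under the reference policy. Arda & Eryilmaz (2026) prove linear convergence in average-cost problems. Their analysis needs a bounded mismatch coefficient and control of the errors under the learner's own distributions.

**Multilevel estimation:** Randomized telescoping sums come from multilevel Monte Carlo (Giles, 2008; McLeish, 2011; Rhee & Glynn, 2015). They have been used for optimization with inexact oracles (Hu et al., 2021; Paing & Jacot, 2026) and within particular actor-critic methods (Suttle et al., 2023; Ganesh et al., 2024; Naskar & Aggarwal, 2026). Truncation under a moment condition is also standard (Bubeck et al., 2013). We combine these tools for an arbitrary estimator.

**Lower bounds:** Instances that disclose one coordinate per query are classical in optimization (Nemirovski & Yudin, 1983), including bilinear problems (Ouyang & Xu, 2021). Hiding a small MDP behind a random encoding is a common device in RL (Sekhari et al., 2021). The new ingredient here is a mixing MDP that carries such a chain while the learner's average cost stays constant.

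## 2. Problem definition and background

### 2.1. Definitions and notation

Let $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$. Scalar maps act on functions pointwise. We write $\langle\nu,f\rangle=\sum_z\nu(z)f(z)$ and $\|f\|_{L^p(\nu)}=\langle\nu,|f|^p\rangle^{1/p}$. For stationary policies, $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a|x)$ and $\|\pi-\pi'\|=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$.

Fix a horizon $T$ and $\delta\in(0,1/5)$, and put $\Lambda=\log(2T/\delta)$. In our theorems, $\tilde O$ hides a universal polynomial in $\Lambda$.

### 2.2. Problem definition

The unknown MDP has a finite state space $\mathcal X$, $A\ge2$ actions and costs $c(x,a)\in[0,1]$. The learner follows one trajectory and pays $c_t=c(x_t,a_t)$. An unknown stationary reference policy $\pi^*$, not necessarily optimal, pays $c_t^*$ on its own trajectory. The regret is $\mathfrak R_T=\sum_{t=1}^T(c_t-c_t^*)$. Let $P_\pi$ be the transition matrix of the state-action pairs under $\pi$.

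**Assumption B1** ***(Uniform mixing)*** For some $H\ge1$, every policy $\pi$ has a stationary distribution $\nu_\pi=\mu_\pi\otimes\pi$ such that $\sum_{t\ge0}\frac12\|P_\pi^t(\cdot|x,a)-\nu_\pi\|_1\le H$ for all $(x,a)$.

The one-step contraction at rate $e^{-1/\kappa}$ assumed for POLITEX implies B1 with $H=1+\kappa$.

### 2.3. Value functions

Define $\lambda_\pi=\langle\nu_\pi,c\rangle$, $Q_\pi=\sum_{t\ge0}(P_\pi^tc-\lambda_\pi)$ and $V_\pi(x)=\sum_a\pi(a|x)Q_\pi(x,a)$. Stars denote the quantities belonging to $\pi^*$. Every solution of the Bellman equation $Q=c-\lambda+P_\pi Q$ has $\lambda=\lambda_\pi$ and differs from $Q_\pi$ by a constant. Integrating this equation against $\nu^*$ gives the performance difference formula
$$\lambda_\pi-\lambda^*=\langle\mu^*\otimes\pi-\nu^*,Q_\pi\rangle.\tag{1}$$
The following standard facts are proved in Appendix A.

**Lemma 2.1.** *Under B1:*

*(a) $\|Q_\pi\|_\infty\le H$ and $\|Q_\pi-Q_{\pi'}\|_\infty\le4H^2\|\pi-\pi'\|$.*

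*(b) Let $\pi_{(t)}$ be the policy used at step $t$. There are martingale differences $m_t$, each confined to a predictable interval of length $3H$, such that for all $r\le s$,*
$$\Big|\sum_{t=r}^s(c_t-\lambda_{\pi_{(t)}}-m_t)\Big|\le2H+5H^2\sum_{t=r}^{s-1}\|\pi_{(t+1)}-\pi_{(t)}\|.$$

*(c) With probability at least $1-\delta/T$, the cost of $n$ steps of a policy $\pi$, from any state, is within $2H+3H\sqrt{n\Lambda/2}$ of $n\lambda_\pi$.*

The learner works in phases. In each phase it chooses a policy $\pi$ and a length $\tau\ge1$, executes $\pi$ for $\tau$ steps, and may then request an estimate $\widehat Q$ of $Q_\pi$. Since $\tau=1$ is allowed, this covers all history-dependent behavior. The estimate may depend on the past in any way, but not on future coin tosses or transitions.

**Assumption B2** ***(Weighted value error)*** For some $p\in[1,2]$, $\alpha\in(0,1/2]$, $C>0$ and $\varepsilon_0\ge0$, with probability at least $1-\delta$ every requested estimate satisfies
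$$\|\widehat Q-Q_\pi\|_{L^p(\nu)}\le\varepsilon(\tau):=\varepsilon_0+C\tau^{-\alpha}\quad\text{for }\nu\in\{\nu^*,\ \mu^*\otimes\pi\}.\tag{2}$$

For $p=1$ and $\alpha=1/2$ this is the error assumption of POLITEX (Eqs. (6) and (7) there), after a union bound that multiplies $C$ by $\sqrt{\log(T/\delta)}$. POLITEX invokes the estimator with one phase length, whereas we use several. We need no bound on the range of the estimates.

## 3. The multilevel POLITEX algorithm

The algorithm keeps a policy $\widehat\pi$ and an upper bound $v$ on its average cost. Let $e_j=H2^{-j}$. In epoch $J$, it repeatedly searches for a policy whose average cost is at most $v-e_J$.

Fix $\xi\in(0,1]$. The parameters of epoch $J$, for levels $j\in[J]$, are
$$w=\frac{e_J}{J},\quad X_j=\frac{35e_j}{\xi w},\quad Y=\frac{2H}{w},\quad\gamma_j=w\min\big\{X_j^{p/(p-1)},\,X_j^pY^{2-p}\big\},\quad\eta=\frac1{J\gamma_1},$$
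$$\tau_j=\big\lceil(C/e_j)^{1/\alpha}\big\rceil,\qquad n_j=\big\lceil18H^2\Lambda/e_j^2\big\rceil.$$
For $p=1$, the first entry of the minimum is $+\infty$. The thresholds $\gamma_j$ decrease in $j$, and $\sum_j\eta e_j\le1$ because $\gamma_1\ge wX_1\ge H$.

With $L=\log A+6$, each search receives the time budget
$$T_J=\Big\lceil\frac{4L}{e_J}\Big(W+\frac{10H^3J}{e_J}\Big)\Big\rceil,\qquad W=\sum_{j=1}^J(J\gamma_j\tau_j+e_jn_j).\tag{3}$$
Let $R=8\lceil\log_2(8T/\delta)\rceil$, and let $\bar J\ge0$ be the largest integer with $R\sum_{J\le\bar J}T_J\le T$.

**Algorithm 1** Multilevel POLITEX

1. Set $v=1$ and let $\widehat\pi$ be the uniform policy.
2. For $J=1,\dots,\bar J$, make $R$ calls to SEARCH$(J,v)$. Whenever a call returns a policy, store it as $\widehat\pi$ and decrease $v$ by $e_J$.
3. Execute $\widehat\pi$ until time $T$.

**Procedure** SEARCH$(J,v)$. Let $\pi_1$ be uniform. For $i=1,2,\dots$:

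1. *Evaluate.* Put $\widehat Q_0=0$. For $j=1,\dots,J$, execute $\pi_i$ for $\tau_j$ steps and let $\widehat Q_j$ be the resulting estimate, truncated to $[-H,H]$. After level $j<J$, toss a fresh coin and continue only with probability $\gamma_{j+1}/\gamma_j$. Let $J_i$ be the last level run.
2. *Update.* Set $\pi_{i+1}(a|x)\propto\pi_i(a|x)e^{-\ell_i(x,a)}$, where
$$\ell_i=\frac1J\sum_{j=1}^{J_i}\operatorname{clip}\Big(\frac{\widehat Q_j-\widehat Q_{j-1}}{\gamma_j}\Big).$$
3. *Test.* Select at most one level, choosing $j$ with probability $\eta e_j$. If $j$ is selected, execute $\pi_i$ for $n_j$ steps and compute the average cost $\widehat\lambda$. Return $\pi_i$ if $\widehat\lambda+e_j\le v-e_J$.

*Guard.* Before every step in the MDP, abort the call if it has already used $T_J$ steps, or if the sum of $c_t-v$ over the call exceeds $2e_JT_J$.

The guard is needed because a single long evaluation of a poor policy could exceed the entire regret bound.

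## 4. The regret of multilevel POLITEX: General results

We analyze a *corrected run*. In it, an estimate that violates (2) is replaced by $Q_\pi$, and a level-$j$ test average with $|\widehat\lambda-\lambda_\pi|>e_j$ is replaced by $\lambda_\pi$. By Lemma 2.1(c) and the choice of $n_j$, each test needs correction with probability at most $\delta/T$. The corrected and actual runs therefore agree with probability at least $1-2\delta$.

In the corrected run, $0\le\lambda_{\widehat\pi}\le v\le1$ at all times. Call epoch $J$ *regular* if $\xi\varepsilon_0\le16e_J$.

We first consider one call with its guard removed, taking any estimates after time $T$ to be exact. Let $\mathbf E_i$ denote expectation given the history before iteration $i$, and define
$$\Phi_i=\sum_x\mu^*(x)\,\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\pi_i(\cdot|x)\big).$$
Then $\Phi_i\ge0$ and $\Phi_1\le\log A$.

**Lemma 4.1.** *In a regular epoch, $\Phi_i-\mathbf E_i\Phi_{i+1}\ge\eta(\lambda_{\pi_i}-\lambda^*-2\varepsilon_0-4e_J)$.*

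*Proof.* Put $\nu_i=\mu^*\otimes\pi_i$ and $D_j=\widehat Q_j-\widehat Q_{j-1}$. Truncation does not increase errors, and $\widehat Q_0$ has error at most $e_0=H$. Thus $|D_j|\le2H=wY$, and for $\nu\in\{\nu^*,\nu_i\}$,
$$\|D_j\|_{L^p(\nu)}\le2\varepsilon_0+3e_j\le wX_j.$$
Define
$$\psi(z)=\min\{|z|,z^2\}=|z-\operatorname{clip}(z)|+\operatorname{clip}(z)^2.$$
Since $\psi(z)\le|z|^p$ and $\psi(z)\le z^2$, the choice of $\gamma_j$ gives
$$\gamma_j\langle\nu,\psi(D_j/\gamma_j)\rangle\le(wX_j)^p\min\Big\{\gamma_j^{1-p},\frac{(wY)^{2-p}}{\gamma_j}\Big\}\le w.\tag{4}$$

As $|\ell_i|\le1$, we have $e^{-\ell_i}\le1-\ell_i+\ell_i^2$. Hence
$$\Phi_{i+1}-\Phi_i=\langle\nu^*,\ell_i\rangle+\sum_x\mu^*(x)\log\sum_a\pi_i(a|x)e^{-\ell_i(x,a)}\le\langle\nu^*-\nu_i,\ell_i\rangle+\langle\nu_i,\ell_i^2\rangle.$$
By Cauchy–Schwarz, $\ell_i^2\le J^{-1}\sum_{j\le J_i}\operatorname{clip}(D_j/\gamma_j)^2$. Write $Z_j=\langle\nu^*-\nu_i,\widehat Q_j\rangle$. Removing the clipping from the linear term and applying (4) to both measures, we get
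$$J(\Phi_{i+1}-\Phi_i)\le\sum_{j=1}^J\frac{\mathbb I\{J_i\ge j\}}{\gamma_j}\,(Z_j-Z_{j-1}+2w).$$

Each weight $\mathbb I\{J_i\ge j\}/\gamma_j$ has conditional mean $1/\gamma_1$. For $j\ge2$, the coin for level $j$ is tossed after $Z_{j-1}$ is determined, so
$$\mathbf E_i\Big[\frac{\mathbb I\{J_i\ge j\}}{\gamma_j}Z_{j-1}\Big]=\mathbf E_i\Big[\frac{\mathbb I\{J_i\ge j-1\}}{\gamma_{j-1}}Z_{j-1}\Big].$$
The $Z$-terms therefore telescope in expectation, with $Z_0=0$. On the event $J_i=J$, Eqs. (1) and (2) give $Z_J\le\lambda^*-\lambda_{\pi_i}+2\varepsilon_0+2e_J$. The claim follows from $Jw=e_J$. □

The next lemma shows that a call is likely to succeed whenever $v$ is too large.

**Lemma 4.2.** *Suppose a call in a regular epoch starts with $v\ge\lambda^*+2\varepsilon_0+8e_J$. Given the past, it returns a policy with probability at least $1/2$, even with the guard in force.*

*Proof.* Remove the guard. Let $I\le\infty$ be the iteration that returns, and let $s_i$ be the conditional probability that iteration $i$ returns. Put $g_i=v-\lambda_{\pi_i}\le1$.

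If $g_i\ge3e_J$, then some $j\in[J]$ satisfies $g_i/6<e_j\le g_i/3$, because $e_1\ge1/2$. A test at this level passes, since $\widehat\lambda+e_j\le\lambda_{\pi_i}+2e_j\le v-e_J$. So in every case $(g_i)_+\le3e_J+6s_i/\eta$.

With $b_i=e_J+(\lambda_{\pi_i}-v)_+$, Lemma 4.1 now yields
$$\Phi_i-\mathbf E_i\Phi_{i+1}\ge\eta(4e_J-g_i)\ge\eta b_i-6s_i.$$
Sum over $i\le\min\{I,n\}$, take expectations, and let $n\to\infty$. Since $\mathbf E\sum_{i\le I}s_i=\mathbf P(I<\infty)\le1$,
$$\eta\,\mathbf E\sum_{i\le I}b_i\le\log A+6=L.\tag{5}$$

The duration $t_i$ of iteration $i$ has $\mathbf E_it_i=\eta W$. Also $\mathbf E_i\|\ell_i\|_\infty\le2H/\gamma_1\le2\eta HJb_i/e_J$. By (3) and (5), the variable
$$S=\sum_{i\le I}\big(b_it_i+5H^2\|\ell_i\|_\infty\big)$$
has mean at most $e_JT_J/4$. Thus $S\le e_JT_J$ with probability at least $3/4$.

The martingale differences of Lemma 2.1(b) have conditional variance at most $9H^2/4$. By Doob's inequality, with probability at least $3/4$ their partial sums over the first $T_J$ steps of the call stay below $3H\sqrt{T_J}$.

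Suppose both events occur. As $b_i\ge e_J$, the call returns within $T_J$ steps. Along the path $\pi^u\propto\pi_ie^{-u\ell_i}$, $u\in[0,1]$, the derivative at each state has $\ell_1$ norm equal to a mean absolute deviation of $\ell_i$. Hence $\|\pi_{i+1}-\pi_i\|\le\|\ell_i\|_\infty$. By Lemma 2.1(b), every partial sum of $c_t-v$ is at most
$$S+2H+3H\sqrt{T_J}\le2e_JT_J,$$
where we used $T_J\ge25H^2/e_J^2$. The guard would therefore not have interrupted the call. □

These two lemmas lead to our main upper bound.

**Theorem 4.3.** *Let B1 and B2 hold, and put $q=\min\{1,p/(1+p\alpha)\}$. With probability at least $1-5\delta$, Algorithm 1, which does not use $\varepsilon_0$, has*
$$\mathfrak R_T\le(2+\xi)\varepsilon_0T+\xi^{-1}\,\tilde O\Big(H^{1-q}C^q(\log A)^{\alpha q}\,T^{1-\alpha q}+\sqrt{H^3T\log A}\Big).$$
*On the same event, $T(\lambda_{\widehat\pi}-\lambda^*)$ obeys the same bound for the final policy $\widehat\pi$.*

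*Proof.* Split the calls of each regular epoch into eight equal groups. By Lemma 4.2, the probability that a given group starts with $v\ge\lambda^*+2\varepsilon_0+8e_J$ and returns no policy is at most $2^{-R/8}\le\delta/(8T)$. With probability at least $1-\delta$, this happens for no group.

On that event, a regular epoch that begins with $v\le\lambda^*+2\varepsilon_0+16e_J$ ends with $v\le\lambda^*+2\varepsilon_0+16e_{J+1}$. The condition holds at the start of the first epoch. Once an epoch is irregular, $16e_J<\xi\varepsilon_0$, and $v$ never increases afterwards. Counting the final stretch as epoch $\bar J+1$, we obtain
$$v\le\lambda^*+(2+\xi)\varepsilon_0+16e_J\quad\text{throughout epoch }J.\tag{6}$$

The guard limits a call to $T_J$ steps, and limits its sum of $c_t-v$ to $2e_JT_J+1\le3e_JT_J$. Applying Lemma 2.1(c) to the final stretch and to $\pi^*$ gives
$$\mathfrak R_T\le(2+\xi)\varepsilon_0T+19R\sum_{J\le\bar J}e_JT_J+16e_{\bar J+1}T+4H+6H\sqrt{T\Lambda/2}.\tag{7}$$
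The failure probabilities, including that of the correction, add up to at most $5\delta$. Appendix B bounds the second and third terms of (7) as claimed. The statement about $\widehat\pi$ follows from (6). □

**Corollary 4.4.** *Let $\alpha=1/2$. For constant $\xi$ and fixed $H,C,A$, with probability at least $1-5\delta$ the regret is at most $(2+\xi)\varepsilon_0T+\tilde O(T^{2/(p+2)})$. For $p=1$ and any $\xi\in(0,1]$, with the same probability,*
$$\mathfrak R_T\le(2+\xi)\varepsilon_0T+\tilde O\Big((HC^2\log A/\xi)^{1/3}\,T^{2/3}+\sqrt{H^3T\log A/\xi}\Big).$$

The sharper dependence on $\xi$ is derived in Appendix B. Taking $\xi=T^{-1/4}$ recovers the form $2\varepsilon_0T+\tilde O(T^{3/4})$ of the POLITEX bound.

## 5. A matching lower bound

Let $H\ge2$, $\beta=1-1/H$ and $B=\lfloor\log_2A\rfloor$. We use the action set $\{\pm1\}^B$. Any surplus actions duplicate a fixed action in the final MDP. Choose an integer $K\ge1$ and a scale $\theta>0$, put $N=KB$, and assume
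$$\theta\le\min\{H/2,\,3K\},\qquad\theta K^{-1/p}\le\varepsilon(T/N).\tag{8}$$
We will force regret of order $\theta T/K$.

### 5.1. The core MDP

Split $[N]$ into consecutive blocks $I_1,\dots,I_K$ of size $B$. For $n=(k-1)B+b\in I_k$, define
$$\phi_n(a)=a_b\,\mathbb I\{a_1=\dots=a_{b-1}=1\}.$$
Also set $\phi_0\equiv1$ and $\phi_{N+1}\equiv0$. Let
$$\Delta=\frac{\beta^2\theta}{6K}\le\frac12,\qquad\omega=\frac{2\Delta}{\theta+2\Delta}\le\frac14,\qquad\text{so that }\ \omega\theta=2(1-\omega)\Delta.$$

The state set $\mathcal Y$ consists of a gate $g$, hubs $h_k^s$ for $k\in[K]$, probes $d_n^s$ for $0\le n\le N+1$, and sinks $z^s$. Here $s=\pm1$. The process starts at $g$. At each step it resets to $g$ with probability $1/H$, and otherwise moves as follows.

- **Gate**, cost $1/2$. With probability $1-\omega$, go to $h_k^{a_1}$ for a uniform $k$. With probability $\omega$, go to $g$ if $a_1=1$ and to $z^+$ if $a_1=-1$.
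- **Hub $h_k^s$**, cost $1/2-\Delta$. If $a=\mathbf 1$, go to $g$. Otherwise let $b$ be the first position with $a_b=-1$, and put $n=(k-1)B+b$. Go to a uniformly chosen entry of the list
$$\big(d_{n-1}^s,\ d_{n-1}^s,\ d_n^s,\ d_{n+1}^{-s},\ d_{kB}^{-s},\ d_{kB+1}^{-s}\big).$$
- **Probe $d_n^s$**, cost $1/2$. Go to a sink whose sign has mean $s\phi_n(a)$.
- **Sink $z^s$**, cost $1/2+s\theta/H$. Stay.

The reference policy always plays $\mathbf 1$. Its stationary distribution is supported on $g$ and the hubs $h_k^+$, and gives each such hub mass at most $1/K$.

Let $\mathcal Y_k$ contain the hubs $h_k^\pm$ and the probes with index in $I_k$. Add the probes with index $0$ to $\mathcal Y_1$, and those with index $N+1$ to $\mathcal Y_K$. Call a policy *$r$-blind* if, for each $k$:

- it uses a single action distribution on $\mathcal Y_k$; and
- this distribution is invariant under flipping $a_b$ whenever $(k-1)B+b>r$.

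For such a policy, let $u_n$ be the mean of $\phi_n(a)$ at $d_n^\pm$. Then $u_0=1$, and $u_n=0$ for $n>r$.

**Lemma 5.1.** *If $\pi$ is $r$-blind with $0\le r<N$, there is a constant $b_\pi$ such that, for all $a$ and $k$,*
$$Q_\pi(g,a)=b_\pi,\qquad Q_\pi(h_k^+,a)=b_\pi-\Delta+K\Delta\sum_{n\in I_k,\ n\le r+1}(1-\phi_n(a))(u_{n-1}-u_{n+1}).\tag{9}$$

*Proof.* Let $G_k(a)=\sum_{n\in I_k}(1-\phi_n(a))(u_{n-1}-u_{n+1})$, so that $G_k(\mathbf 1)=0$. Suppose the first negative entry of $a$ corresponds to index $n$. The factors $1-\phi_{n'}(a)$ are then $0$ before $n$, $2$ at $n$, and $1$ after $n$. Telescoping gives
$$G_k(a)=2u_{n-1}+u_n-u_{n+1}-u_{kB}-u_{kB+1},$$
which matches the list of probes.

We verify the Bellman equation with $\lambda=1/2$ and $Q(g,\cdot)=0$. The equations at sinks, probes and hubs are solved in turn by
$$Q(z^s,a)=s\theta,\qquad Q(d_n^s,a)=\beta\theta s\phi_n(a),\qquad Q(h_k^s,a)=-\Delta+sK\Delta\,G_k(a).$$
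A second telescoping sum gives
$$\sum_{n=1}^N(1-u_n)(u_{n-1}-u_{n+1})=(1-u_N)(1-u_{N+1})-(1-u_0)(1-u_1)=1.$$
The value of $h_k^s$, averaged over $k$, is therefore $(s-1)\Delta$. The right-hand side of the equation at the gate is
$$\beta\big[(1-\omega)(a_1-1)\Delta+\omega\theta\,\mathbb I\{a_1=-1\}\big]=0,$$
as required. Finally, the terms of $G_k$ with $n>r+1$ vanish. □

Thus, on the states of the reference policy, evaluating an $r$-blind policy discloses only one new coordinate and says nothing about the gate.

### 5.2. Hiding the core

The actual state space is $\mathcal Y\times[M]$, with $M$ large. Independently for each copy $m\in[M]$, draw three independent uniform objects:

- a permutation $\sigma_m$ of $\mathcal Y$ that preserves each $\mathcal Y_k$ and fixes the gate and the sinks;
- a key $\chi_m\in\{\pm1\}^N$;
- a sign $\zeta_m\in\{\pm1\}$.

State $(y,m)$ decodes to $\sigma_m(y)$. If $y\in\mathcal Y_k$, an action decodes to its coordinatewise product with the block $I_k$ of $\chi_m$. At the other states, it decodes to its product with $\zeta_m$.

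The decoded pair determines the cost and the next core state $y'$. The next state is $(\sigma_{m'}^{-1}(y'),m')$ for a fresh uniform $m'$. The initial state is a uniform copy of the gate, and $\pi^*$ plays the action that decodes to $\mathbf 1$. Because of the resets, B1 holds, and so does the one-step contraction assumed for POLITEX with $\kappa=H$.

A policy $\pi$ induces a core policy $\widetilde\pi$: at each core state, average the decoded action distributions over the $M$ copies. Since the copy is redrawn at every step, $Q_\pi$ equals $Q_{\widetilde\pi}$ at the decoded pair.

Call a phase *long* if its length exceeds $T/N$, and *short* otherwise. There are fewer than $N$ long phases. Consider a phase with policy $\pi$ that is preceded by $r$ long phases. Let $\bar\pi$ be the expectation of $\widetilde\pi$ when $\pi$ and the first $r$ coordinates of all keys are held fixed, and all other hidden variables are redrawn. The uniform permutations and signs make $\bar\pi$ $r$-blind.

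The *masked estimate* for this phase is defined from (9) applied to $\bar\pi$. On every state of $\mathcal Y_k\times[M]$, it equals $Q_{\bar\pi}(h_k^+,\cdot)$ at the decoded action. Elsewhere it equals $b_{\bar\pi}$. In a short phase, we also replace $\phi_{r+1}$ by $0$ in (9).

The masked estimate is a function of $\pi$ and the first $r$ coordinates of the keys, or the first $r+1$ if the phase is long. It lies in $[-H,H]$, because replacing $\phi_{r+1}$ by $0$ averages two values of $Q_{\bar\pi}$.

Below, $o(1)$ refers to $M\to\infty$ with all other parameters fixed, uniformly over learners. Probabilities and expectations include the hidden variables.

**Lemma 5.2.** *Suppose that (8) holds and the learner always receives masked estimates. Then (a) with probability $1-o(1)$, all estimates satisfy (2), and (b) $\mathbf E\sum_{t\le T}c_t\ge T/2-\theta-o(1)$.*

The proof is in Appendix C.

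### 5.3. The minimax regret

**Theorem 5.3.** *There is a universal $c_0>0$ with the following property. Fix $H\ge2$, $A\ge2$ and the parameters of B2. For every sufficiently large $T$ and every learner, there are an MDP satisfying B1, a reference policy, and an estimator with values in $[-H,H]$ that always satisfies (2), such that*
$$\mathbf E\,\mathfrak R_T\ge c_0\Big(\min\{1,\varepsilon_0\}\,T+H^{1-q}C^q(\log A)^{\alpha q}\,T^{1-\alpha q}\Big).$$

*Proof.* Let the estimator return the masked estimate when it satisfies (2), and $Q_\pi$ otherwise. By Lemma 5.2, the learner's expected cost is at least $T/2-\theta-o(1)$.

Let $f_t$ be the probability that $\pi^*$ is at a hub at time $t$. Then $f_{t+1}=\beta(1-\omega)(1-f_t)\ge\frac38(1-f_t)$. Summing gives $\sum_{t\le T}f_t\ge\frac3{11}(T-1)$. The expected cost of $\pi^*$ is $T/2-\Delta\sum_tf_t$, and $\Delta\ge\theta/(24K)$. So for large $M$, some value of the hidden variables gives
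$$\mathbf E\,\mathfrak R_T\ge\theta\Big(\frac{T}{88K}-2\Big)\ge\frac{\theta T}{176K}\qquad\text{whenever }T\ge352K.\tag{10}$$

Put $\rho=C(B/T)^\alpha$, which is at most $1$ for large $T$. The choice $K=1$, $\theta=\min\{1,\varepsilon_0+\rho\}$ satisfies (8) and gives regret at least $(\min\{1,\varepsilon_0\}+\rho)T/352$. As $B\ge\frac12\log A$, this settles the case $q=1$.

If $q<1$, then $1/q=\alpha+1/p$. Take $\theta=H/2$ and $K=\lceil(\theta/\rho)^q\rceil$, so that $\theta K^{-1/p}\le\rho K^\alpha\le\varepsilon(T/N)$. For large $T$, we also have $\theta\le3K$, $352K\le T$ and $K\le2(\theta/\rho)^q$. Now (10) gives regret at least $(H/2)^{1-q}\rho^qT/352$. Taking the better of the two choices completes the proof. □

## 6. Discussion and future work

**What is tight:** Theorems 4.3 and 5.3 determine the exponent of $T$ for all $p\in[1,2]$ and $\alpha\in(0,1/2]$. In particular, the hypotheses of POLITEX permit regret $T^{2/3}$ and rule out any smaller exponent. The leading terms also match in $H$, $C$ and $\log A$, with one exception. At $p=2$ and $\alpha=1/2$, the term $\sqrt{H^3T\log A}$ is of leading order, and we match it only when $C\ge H^{3/2}$.

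**Scope of the lower bound:** Theorem 5.3 limits what can be deduced from the error assumption. It uses an adversarial estimator, a large state space and a suboptimal reference policy, all of which the POLITEX theorem allows. Further structure, such as excited linear features, can give faster rates. We do not know whether the bound persists when $\pi^*$ is required to be optimal.

**Future work:** The algorithm needs $H$, $p$, $\alpha$ and $C$ as inputs. It also stores every estimate of the current call, since clipped differences cannot in general be merged into one weight vector. Removing these requirements, and reaching the coefficient $2$ on $\varepsilon_0T$ at the optimal rate, remain open.

## A. Proof of Lemma 2.1

Let $\Gamma_\pi f=\sum_{t\ge0}(P_\pi^tf-\langle\nu_\pi,f\rangle)$. By B1, $\|\Gamma_\pi f\|_\infty\le H(\max f-\min f)$. In particular, $\|Q_\pi\|_\infty\le H$. Moreover,
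$$(I-P_\pi)\Gamma_\pi f=\Gamma_\pi(I-P_\pi)f=f-\langle\nu_\pi,f\rangle.\tag{11}$$
Subtract the Bellman equations of $\pi$ and $\pi'$, and apply $\Gamma_{\pi'}$. Since $\langle\nu_{\pi'},Q_{\pi'}\rangle=0$,
$$Q_{\pi'}-Q_\pi=\Gamma_{\pi'}(P_{\pi'}-P_\pi)Q_\pi-\langle\nu_{\pi'},Q_\pi\rangle.$$
Integrating (11) with $f=Q_\pi$ against $\nu_{\pi'}$ gives $\langle\nu_{\pi'},Q_\pi\rangle=\langle\nu_{\pi'},(P_{\pi'}-P_\pi)\Gamma_\pi Q_\pi\rangle$. As $\|(P_{\pi'}-P_\pi)f\|_\infty\le\|\pi-\pi'\|\,\|f\|_\infty$, each of the two terms is bounded by $2H^2\|\pi-\pi'\|$. This proves (a). It also gives $\|V_\pi-V_{\pi'}\|_\infty\le5H^2\|\pi-\pi'\|$.

For (b), let $m_t=c_t-\lambda_{\pi_{(t)}}+V_{\pi_{(t)}}(x_{t+1})-V_{\pi_{(t)}}(x_t)$. Its conditional mean is zero by the Bellman equation, and its conditional range has length at most $1+2H\le3H$. Summation by parts proves (b). Part (c) follows from the Azuma–Hoeffding inequality. □

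## B. Completing the proofs of Theorem 4.3 and Corollary 4.4

We first show that
$$(\gamma_j/w)\,X_j^{-1/\alpha}\le\max\big\{1,\ Y^{1-(1-1/p)/\alpha}\big\}.\tag{12}$$
Let $X_\circ=Y^{1-1/p}$. For $X\ge X_\circ$, the function $X^{p-1/\alpha}Y^{2-p}$ is nonincreasing, and at $X_\circ$ it equals $YX_\circ^{-1/\alpha}$. For $p>1$ and $1\le X\le X_\circ$, the function $X^{p/(p-1)-1/\alpha}$ is monotone, with endpoint values $1$ and $YX_\circ^{-1/\alpha}$. This proves (12).

We have $C/e_j\le18CY/(\xi HX_j)$ and $\gamma_j/w\le X_j^pY^{2-p}\le81Y^2/\xi^2$. Also, $1/(\alpha q)=\max\{1/\alpha,\,1+1/(p\alpha)\}$. Together with (12), these give
$$\frac{\gamma_j\tau_j}{w}\le\Big(\frac{18C}{\xi H}\Big)^{1/\alpha}Y^{1/(\alpha q)}+\frac{81Y^2}{\xi^2},\qquad Y=\frac{2JH}{e_J}.$$
Furthermore, $\sum_je_jn_j=O(H^2\Lambda/e_J)$, and $T_J\ge4^J$ implies $\bar J+1=O(\Lambda)$. Hence, for a universal constant $c_1$ and all $J\le\bar J+1$, we have $T_J\le F(e_J)$, where
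$$F(e)=a_1(H/e)^{1/(\alpha q)}+a_2(H/e)^2,$$
$$a_1=c_1L\Lambda\Big(\frac{18C}{\xi H}\Big)^{1/\alpha}(c_1\Lambda)^{1/(\alpha q)},\qquad a_2=\frac{c_1L\Lambda^3H}{\xi^2}.$$

Let $e_*$ solve $F(e_*)=T/(2R)$. Then
$$e_*\le H(4Ra_1/T)^{\alpha q}+H(4Ra_2/T)^{1/2}.\tag{13}$$
Halving $e$ multiplies $F(e)$ by at least four. If $e_{\bar J+1}\ge e_*$, we would have $R\sum_{J\le\bar J+1}T_J\le\frac43RF(e_*)\le T$, contrary to the definition of $\bar J$. So $e_{\bar J+1}<e_*$. Splitting the epochs according to whether $e_J\ge e_*$ gives
$$R\sum_{J\le\bar J}e_JT_J\le2Re_*F(e_*)+e_*T=2e_*T.$$
The second and third terms of (7) thus total at most $54e_*T$. Substituting (13) proves Theorem 4.3.

For $p=1$ and $\alpha=1/2$, we have $\gamma_j/w=70He_j/(\xi w^2)$ and $\sum_je_j\tau_j\le H+2C^2/e_J$. In this case we may take $a_1=\tilde O(LC^2/(\xi H^2))$ and $a_2=\tilde O(LH/\xi)$. Then (13) gives the bound of Corollary 4.4. □

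## C. Proof of Lemma 5.2

Write $m(t)$ for the copy visited at time $t$. These indices are independent and uniform.

**(a)** Consider a state that decodes to $g$ or to some $h_k^+$. By Lemmas 2.1(a) and 5.1, the error at every action is at most $4H^2\|\widetilde\pi-\bar\pi\|$, with one exception. In a short phase there is an additional error of at most $K\Delta\le\theta/6$ at the hub whose block contains $r+1$.

The copies of that hub have $\mu^*$-mass at most $1/K$. By (8), the additional error has weighted $L^p$ norm at most $\theta K^{-1/p}/6\le\varepsilon(\tau)/6$. It remains to show that, with probability $1-o(1)$, every phase has $4H^2\|\widetilde\pi-\bar\pi\|\le\varepsilon(T)/2$.

Fix a phase number $i\le T$ and an integer $0\le r<N$. Condition on:

- the learner's randomness and the independent random numbers that drive the core transitions;
- the indices $m(1),\dots,m(T+1)$ and all hidden variables of these copies;
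- the first $r$ coordinates of every key.

This information determines the interaction until the estimate of the $(r+1)$-st long phase is delivered. In particular, it determines whether phase $i$ is preceded by exactly $r$ long phases. If so, it also determines the policy $\pi$ of that phase.

The remaining hidden variables are still independent and uniform. Each entry of $\widetilde\pi$ is thus an average of $M$ conditionally independent $[0,1]$-valued terms. All but at most $T+1$ of them have the mean used to define $\bar\pi$. The conditional expected deviation of each entry is therefore at most $M^{-1/2}+(T+1)/M$.

The numbers of entries and of pairs $(i,r)$ do not depend on $M$. Markov's inequality and a union bound prove (a).

**(b)** Let $(y_t,\tilde a_t)$ be the decoded state and action. Define
$$U(g)=U(d_n^s)=0,\qquad U(h_k^s)=-\Delta,\qquad U(z^s)=s\theta.$$
Direct substitution gives
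$$c_t-\tfrac12+\mathbf E[U(y_{t+1})\mid y_t,\tilde a_t]-U(y_t)=\begin{cases}-\beta(1-\omega)\Delta\,\tilde a_{t,1},&y_t=g,\\ \beta\theta s\,\phi_n(\tilde a_t),&y_t=d_n^s,\\ 0,&\text{otherwise.}\end{cases}\tag{14}$$
Condition on $m(1),\dots,m(T+1)$ and assume that they are distinct, which has probability $1-o(1)$. We show that the right-hand side of (14) has mean zero.

Let $\mathcal G_t$ be generated by the learner's randomness, all keys $\chi_m$, the observed states $x_1,\dots,x_t$, and the states $y_1,\dots,y_t$ with the signs of hubs and probes erased. Past costs and masked estimates are functions of this information. So the learner's action $a_t$ is $\mathcal G_t$-measurable, and at hubs and probes so is $\tilde a_t$.

If $y_t=g$, the sign $\zeta_{m(t)}$ has not yet affected the interaction. Hence $\tilde a_{t,1}$ is uniform given $\mathcal G_t$, and the first case of (14) has mean zero.

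The probability of moving next to a hub of block $k$ is the same for both values of $\tilde a_{t,1}$. The hub's observed label is uniform on $\mathcal Y_k$ whatever its sign, because $\sigma_{m(t+1)}$ is fresh. So, if a hub is reached, its sign is uniform given $\mathcal G_{t+1}$.

The position chosen in the hub's list, and whether a reset occurs, are independent of this sign. The next label is again produced by a fresh permutation. So, if a probe is reached, its sign is uniform given $\mathcal G_{t+2}$. Probes are entered only from hubs, and hubs only from the gate. The second case of (14) therefore has mean zero too.

Summing (14) gives $\mathbf E\sum_{t\le T}(c_t-\frac12)=-\mathbf E\,U(y_{T+1})\ge-\theta$ under the conditioning. Removing the conditioning changes the expectation by $o(1)$. □
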